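# A SQUARE-ROOT LOWER BOUND ON THE ROUNDS NEEDED TO COORDINATE NARROW MULTILEVEL SYSTEMS

Claude

*Autonomous unpublished manuscript*

*A concave program with $k$ subsystems is to be solved by a center that consults all subsystems in parallel rounds. If one coordinator holds all $m$ coupling constraints, about $m$ rounds suffice, apart from logarithmic factors. We show that nothing similar holds when the constraints are spread over a hierarchy of coordinators. There are hierarchies of linear programs, with at most $\sqrt{\ln k}$ levels and only $\exp(5\sqrt{\ln k\,\ln\ln k})=k^{o(1)}$ constraints per coordinator, on which every procedure needs $\sqrt k/2$ rounds to estimate the optimal value within $1/2$. The procedure may be randomized and may direct by resources, prices, or anything else. The one restriction is that a reply has at most $k^K$ bits, for a constant $K$ fixed in advance; the data of a subsystem form a larger polynomial in $k$. A classical barrier method, which ignores the hierarchy, matches the bound up to a factor $k^{o(1)}$. The bound carries over to staircase and multistage stochastic programs with $k^{o(1)}$ state variables. With polylogarithmically many constraints per coordinator and polylogarithmic replies, we prove a weaker bound that still exceeds every power of $\ln k$.*

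DECOMPOSITION lets the parts of a large system compute simultaneously, so its cost depends heavily on how often the parts must be consulted. At the end of his study of resource direction, Geoffrion [8] asked how solution time grows with the number of subsystems and of system constraints, and how far parallel processing can help. This paper determines the worst-case growth in the number of subsystems for a class of systems with several levels. The terms of the title, taken in turn, describe the result and its place in the literature.

A *multilevel system* arises when the subsystems of Geoffrion's problem

$$\text{maximize}\ \sum_{i=1}^k f_i(x_i)\quad\text{subject to}\quad x_i\in X_i,\quad \sum_{i=1}^k g_i(x_i)\ge b \tag{1}$$

are grouped into departments, the departments into divisions, and so on. Each group has a coordinator with constraints of its own, which involve only the members of the group. The system is *narrow* if every coordinator has few constraints compared with $k$. Any group then meets the rest of the system through a small interface. This is the usual reason for expecting decomposition to work.

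To *coordinate* the system is to find its optimum by exchanging messages with the subsystems, each of which knows only its own data. In one *round* all subsystems reply at once. For a single coordinator with $m$ constraints, a cutting-plane method on the prices takes a number of rounds proportional to $m$ and to the logarithms of the other parameters. For arbitrary coupling, interior-point methods [16, 18] take about $\sqrt k$ rounds when each subsystem enters few constraints. A narrow hierarchy might be expected to resemble the first case, since each coordinator faces only a small problem.

The *square-root lower bound* says that it can resemble the second. Coordinators with $k^{o(1)}$ constraints each already force $\sqrt k/2$ rounds. At this width the hierarchy gives no worst-case advantage over arbitrary coupling, beyond a factor $k^{o(1)}$.

The closest earlier discussion known to us is that of Dong, Lee, and Ye [7, Sec. 1.2.3]. They consider whether linear programs of small treewidth could be solved in a number of iterations polynomial in the treewidth. They observe that the known bad examples for interior-point methods concern particular algorithms, and that there is no information obstruction. Theorem 1 supplies such an obstruction for methods whose iterations consist of a few rounds of short messages from the blocks.

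Other work addresses neighboring questions. Cslovjecsek et al. [5] give parallel algorithms for block-structured linear programs whose running times are exponential in the structural parameters. Dong et al. [6] show that a nearly linear number of subproblem solutions suffices in total, if they are chosen one after another. Lan [12], Zhang and Sun [20], and Leclère [13] analyze the iterations of dual dynamic programming. The total communication needed for linear programming is studied in references 9 and 19. Round lower bounds are known in terms of accuracy and conditioning [1], in terms of the number of constraints in low dimension [2], and for parallel oracle queries [3, 15]. To our knowledge, none of these gives a bound for all procedures that is polynomial in $k$ at width $k^{o(1)}$.

We borrow three ideas. Pointer chasing [17] makes each step of a computation wait for the previous one. Nearly orthogonal hidden vectors [3, 15] place such a chain inside a convex program. Hiding one relevant instance among many copies is a standard device in round lower bounds [2]. The new element is a routing scheme that keeps fractional solutions from bypassing a chain far longer than the dimension of any interface.

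The reader is assumed to know linear programming and elementary information theory [4].

## 1. ORGANIZATION, CONTENT, NOTATION

SECTION 2 defines the problem and states the lower bounds. Section 3 constructs the hard systems, each of which contains a hidden chain of columns. Section 4 shows that the optimal value is determined by the last column of the chain. Section 5 shows that the center advances along the chain by at most one column per round, and completes the proofs. Sections 4 and 5 can be read in either order, apart from the assembly in Section 5.1.

Section 6 records two upper bounds, obtained by classical methods, against which the lower bounds can be measured. Section 7 discusses related structures and what remains open.

For $u,w\in R^n$ we write $\langle u,w\rangle=u^tw/n$. A *name* is a vector in $\{-1,1\}^n$, so $\langle u,u\rangle=1$ for every name. We write $[B]=\{1,\dots,B\}$ and $(s)_+=\max(s,0)$.

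## 2. THE COORDINATION PROBLEM (*P*)

FOLLOWING reference 8, we describe subsystem $i$ by its optimal response $v_i(y_i)$ to an allocation $y_i$. The vector $y_i$ has one component for each of the $d_i$ system constraints, or *rows*, in which $i$ takes part. The problem is

$$\text{maximize}\ \sum_{i=1}^k v_i(y_i)\quad\text{subject to}\quad y_i\in[-1,1]^{d_i},\quad \sum_{i=1}^k y_i=0, \tag{P}$$

where the last sum is taken row by row. Each $v_i$ is concave and continuous, with $|v_i|\le V$. Thus $y=0$ is a known feasible allocation. Writing each row as two inequalities gives the form (1).

A *hierarchy of $h$ levels and width $m$* is a rooted tree whose leaves are the subsystems and whose other nodes are *coordinators*. Each leaf has at most $h$ coordinators above it. Each row belongs to one coordinator and involves only subsystems below that coordinator. No coordinator has more than $m$ rows.

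The tree, the pattern of rows, and $V$ are public. The data defining $v_i$ are known only to subsystem $i$. In each round of a *procedure*, the center sends arbitrary messages, and every subsystem then replies with a string of $\beta$ bits. A reply may depend in any way on the subsystem's data, on shared random numbers, and on all replies of earlier rounds. Computation is free. Since coordinators hold no private data, the center can play all their parts.

A procedure has *accuracy* $\epsilon$ if, for all data, it outputs a number within $\epsilon$ of the optimal value with probability at least $2/3$. Finding a nearly optimal allocation is no easier, since its value can be collected in one more round.

**THEOREM 1.** *For every $K\ge1$ and all sufficiently large $k$, there is a hierarchy with $k$ subsystems, at most $\sqrt{\ln k}$ levels, and*

$$m\le \exp\big(5\sqrt{\ln k\,\ln\ln k}\big),\qquad V\le \exp\big(11\sqrt{\ln k\,\ln\ln k}\big),$$

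*on which every procedure of accuracy $1/2$ with $\beta\le k^K$ needs at least $\sqrt k/2$ rounds. This holds even if each subsystem is a linear program with at most $k^{K+2}$ columns.*

For still narrower systems we obtain a weaker bound, under a stronger restriction on replies.

**THEOREM 2.** *For every $K\ge1$ there is a $c>0$ with the following property. If $k$ is sufficiently large and*

$$(\ln k)^{20}\le m\le \exp\big(c\sqrt{\ln k\,\ln\ln k}\big),$$

*then there is a hierarchy with $k$ subsystems, width at most $m$, and $V\le k$, on which every procedure of accuracy $1/2$ with $\beta\le m^K$ needs at least $m^{c\sqrt{\ln k/\ln\ln k}}$ rounds.*

Both follow from one construction, in which each level is either *ordinary* or *enlarged*. Theorem 1 uses ordinary levels only.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $h\ge1$, $D\ge2$, and $\beta\ge1$ be integers, and put $\Lambda=C\log_2(D^h\beta)$. Declare $N\ge0$ of the levels $1,\dots,h$ enlarged, and let $\gamma$ be the greatest number of consecutive ordinary levels. Then there is a hierarchy of $h$ levels with*

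$$k\le 2D^{2h}\,2^{N\Lambda},\qquad m\le (N+1)D^5\Lambda^{2\gamma+1},\qquad V=3^{h+5}m^2,$$

*on which every procedure of accuracy $1/2$ with $\beta$-bit replies needs at least $D^h$ rounds.*

The limit on replies does not exclude exact solution of subproblems. In our systems an optimal basis of a resource-directive or price-directive subproblem contains $O(m)$ columns, each described by $O(m)$ bits. From the basis the center can recover the exact value, solution, and multipliers, as well as the region in which the basis stays optimal. Theorem 1 therefore covers any procedure that learns about the subsystems only through such basic solutions, even polynomially many per subsystem in each round. This includes tangential approximation and Dantzig–Wolfe decomposition, nested or not.

## 3. THE HARD SYSTEMS

THE NATURAL starting point is a chain. Each subsystem has many columns, each converting an input name into an output name, and one planted column accepts the planted output of the preceding subsystem. A subsystem cannot tell which of its columns matters until its predecessor has spoken.

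The difficulty is that a linear program may mix columns. Call activity on unplanted columns *stray*. If distinct names have inner products of size at most $\delta$, stray activity can grow by a factor $1+O(\delta)$ at each link. Random names of length $n$ give $\delta$ no smaller than about $n^{-1/2}$, so this reasoning protects only chains that are short compared with the width.

We therefore replace each link by several copies, only one of which lies on the chain, so that stray activity is sent elsewhere. If the copy were chosen link by link, stray activity could choose correctly every time. Instead, a single column fixes an *itinerary* for $D$ links at once. Any unplanted column then guesses only logarithmically many of the $D$ choices, even with just $D$ copies per link. Each repetition of this device multiplies the length of the chain by $D$ and the size of the system by $D^2$. It multiplies the growth rate of stray activity only by a logarithm.

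### 3.1 Parameters

Given the data of Theorem 3, put

$$T=1+D+\dots+D^h,\qquad Q=100T^3\beta,\qquad r=\lceil\log_2(40TQ)\rceil,\qquad \delta=\frac1{33D^2(5r)^\gamma}.$$

For an ordinary level $\ell$ put $B_\ell=D$ and $r_\ell=r$. For an enlarged level put $B_\ell=40DTQ$ and $r_\ell=0$.

A *unit of level* 0 is one subsystem, which is its own *head*. A *unit $U$ of level* $\ell\ge1$ consists of a coordinator, one subsystem called its head, and units $U_{ja}$ of level $\ell-1$, for $j\in[D]$ and $a\in[B_\ell]$. The head and these units are placed below the coordinator. We call $j$ the *stage* and $a$ the *address*. The whole system is one unit of level $h$, the *top* unit. Its number of subsystems satisfies

$$k\le 2\prod_{\ell=1}^h DB_\ell\le 2D^{2h}2^{Nr}. \tag{2}$$

Names have length $n=\lceil 2\delta^{-2}\ln(320k^2Q)\rceil$. For a fixed name $p$ and a uniformly random name $u$, Hoeffding's inequality gives

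$$\Pr\{|\langle p,u\rangle|>\delta\}\le 2e^{-\delta^2n/2}\le \frac{1}{160k^2Q}. \tag{3}$$

Since $B_\ell\le k$, a random choice shows that there are names $z_a$, one for each address, with $|\langle z_a,z_{a'}\rangle|\le\delta$ for $a\ne a'$. Fix these publicly, together with a name $p_1$.

### 3.2 The Linear Program

The private data of a subsystem form a *table* of $Q$ columns. Column $q$ consists of an input name $u_q$, an output name $w_q$, and, for the head of a unit of level $\ell\ge1$, an itinerary $I_q\in[B_\ell]^D$. The subsystem chooses activities $x_q\ge0$ with $\sum_q x_q\le1$.

For a unit $U$, with the sums over $q$ referring to its head, define

$$t(U)=\sum_q x_q,\qquad \operatorname{in}(U)=\sum_q x_qu_q,\qquad W_1(U)=\sum_q x_qw_q.$$

At level 0 put $\operatorname{out}(U)=W_1(U)$. At higher levels put

$$W_{j+1}(U)=\sum_a\operatorname{out}(U_{ja}),\qquad \operatorname{out}(U)=W_{D+1}(U).$$

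The coordinator of $U$ has the following rows, for each $j\in[D]$:

$$\sum_a \operatorname{in}(U_{ja})=W_j(U), \tag{4}$$

$$\sum_a t(U_{ja})\,z_a=\sum_q x_q\,z_{I_q(j)}, \tag{5}$$

$$\sum_a t(U_{ja})=t(U). \tag{6}$$

The top coordinator also has the rows $t(U)=1$ and $\operatorname{in}(U)=p_1$. The objective is the first component of $\operatorname{out}(U)$ for the top unit.

Every row involves only subsystems below its coordinator, and the width is at most $m=4nD$. A subsystem enters the rows of at most two coordinators, so $d_i\le2m$.

Write the rows as $\sum_i(A_ix_i-b_i)=0$ and the objective as $\sum_i c_i^tx_i$, where only the top head has $b_i\ne0$. All coefficients are $0$ or $\pm1$. To obtain an instance of (*P*), put $M=3^{h+3}n$ and

$$v_i(y_i)=\max\Big\{c_i^tx_i-M\|A_ix_i-b_i-y_i\|_1:\ x_i\ge0,\ \sum_q x_{iq}\le1\Big\}. \tag{7}$$

This function is concave and continuous. On the box it satisfies $|v_i|\le1+6Mm\le 3^{h+5}m^2$.

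### 3.3 Planting the Chain

First fill all tables with independent, uniformly random columns. Independently, draw uniformly random names $p_2,\dots,p_{T+1}$.

Declare the top unit *true*. For each true unit $U$ of level $\ell\ge1$, draw a uniformly random itinerary $I$ and declare the $D$ units $U_{j,I(j)}$ true. All other units are *false*. List the heads of the true units as $i_1,\dots,i_T$, placing each head before its true subunits and taking those in order of stage.

For each $\tau$, choose a uniformly random position $J_\tau\in[Q]$ in the table of $i_\tau$. Overwrite it with the *planted column*, which has input $p_\tau$, output $p_{\tau+1}$, and the itinerary just drawn for that unit, if any. All other columns are *decoys*.

The heads of the true units inside a true unit $U$, including its own, form an interval $i_\tau,\dots,i_{\tau'}$ of the list. We call $p_\tau$ the *entry name* of $U$ and $p_{\tau'+1}$ its *exit name*. Let $\sigma=\pm1$ be the first component of $p_{T+1}$. Giving activity 1 to every planted column and 0 to every decoy satisfies all rows and has objective value $\sigma$.

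Call the outcome *regular* if both of the following hold.

**A1:** $|\langle p_\tau,u\rangle|\le\delta$ for every $\tau\le T+1$ and every input or output name $u$ of a decoy.

**A2:** In the head of a true unit of level $\ell\ge1$, every decoy itinerary agrees with the planted one in at most $r_\ell$ positions.

By (3), A1 fails with probability at most $(T+1)2kQ/(160k^2Q)\le1/40$. A given decoy violates A2 with probability at most

$$\binom{D}{r_\ell+1}B_\ell^{-r_\ell-1}.$$

This is at most $1/(r+1)!\le2^{-r}$ at an ordinary level, and equals $D/B_\ell$ at an enlarged level. Both are at most $1/(40TQ)$, and at most $TQ$ decoys are concerned. The outcome is therefore regular with probability at least $19/20$.

## 4. THE OPTIMAL VALUE

WE MUST show that a small violation of the rows cannot be amplified enough to bypass the chain. For any choice of activities, let $\rho(U)$ be the sum of the absolute residuals of the rows (4)–(6) of $U$ and of all units inside it. Let $\rho$ be the sum of the absolute residuals of all rows.

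**THEOREM 4.** *If the outcome is regular, the objective value of any choice of activities differs from $\sigma$ by at most $M\rho$. Consequently, the optimal value of* (*P*) *is $\sigma$.*

*Proof.* Let $o(U)$ be the total activity of the columns contributing to $\operatorname{out}(U)$. Induction using (6) gives $|o(U)-t(U)|\le\rho(U)$. A false unit contains only decoys, so A1 gives, for every planted name $p$,

$$|\langle p,\operatorname{in}(U)\rangle|\le\delta t(U),\qquad |\langle p,\operatorname{out}(U)\rangle|\le\delta t(U)+\rho(U). \tag{8}$$

For a true unit with entry name $p$ and exit name $p'$, define the entry and exit defects

$$e(U)=t(U)-\langle p,\operatorname{in}(U)\rangle,\qquad e'(U)=t(U)-\langle p',\operatorname{out}(U)\rangle.$$

Put

$$\alpha_0=3\delta,\qquad \alpha_\ell=4r_\ell\alpha_{\ell-1}+33D\delta,\qquad C_\ell=9(3^\ell-1).$$

If level $\ell$ ends a run of $j\ge0$ ordinary levels, induction gives $\alpha_\ell\le33D\delta(5r)^j$. Hence $\alpha_\ell\le1/D\le1/2$ for all $\ell$. Note also that $\delta\le1/4$. We claim that every true unit of level $\ell$ satisfies

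$$e'(U)\le(1+\alpha_\ell)\,e(U)+C_\ell\,\rho(U). \tag{9}$$

Write $t=t(U)$, and let $g$ be the total decoy activity in the head of $U$. The planted column contributes nothing to $e(U)$, so A1 gives

$$e(U)\ge(1-\delta)g. \tag{10}$$

At level 0 we have likewise $e'(U)\le(1+\delta)g$, and (9) follows.

Now let $\ell\ge1$ and $\alpha=\alpha_{\ell-1}$. Let $U_j$ be the true subunit at stage $j$, with entry name $p^{(j)}$, and put $p^{(D+1)}=p'$. The exit name of $U_j$ is then $p^{(j+1)}$. Define

$$E_j=t-\langle p^{(j)},W_j(U)\rangle.$$

Then $E_{D+1}=e'(U)$. The planted output of the head is $p^{(1)}$, so $E_1\le(1+\delta)g$.

Fix a stage $j$, and use the following notation.

- $t_j=t(U_j)$, and $f$ is the sum of $t(U_{ja})$ over the false subunits of this stage.
- $g_j$ is the activity of those decoys in the head whose itinerary agrees with the planted one at position $j$.
- $\rho_j$ is the sum of the absolute residuals of (4)–(6) at this stage, plus $\sum_a\rho(U_{ja})$.

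Then $\sum_j\rho_j=\rho(U)$, and A2 gives $\sum_j g_j\le r_\ell g$.

Take the inner product of (5) with $z_a$, where $a$ is the true address at stage $j$. The planted column has activity $t-g$, so

$$|t_j-(t-g)-g_j|\le\delta(f+g)+\rho_j. \tag{11}$$

By (6) and (11), $f\le t-t_j+\rho_j\le g+\delta(f+g)+2\rho_j$. Hence $f\le2g+3\rho_j$. Using this in (11) gives the first of the two inequalities

$$t-t_j\ge g-g_j-3\delta g-2\rho_j,\qquad \delta f+\rho_j\le2\delta g+2\rho_j, \tag{12}$$

and the second is immediate.

Next take the inner product of (4) with $p^{(j)}$, and that of the definition of $W_{j+1}$ with $p^{(j+1)}$. By (8),

$$e(U_j)\le E_j-(t-t_j)+\delta f+\rho_j,\qquad E_{j+1}\le(t-t_j)+e'(U_j)+\delta f+\rho_j.$$

Combining these with (9) for $U_j$ gives

$$E_{j+1}\le(1+\alpha)E_j-\alpha(t-t_j)+(2+\alpha)(\delta f+\rho_j)+C_{\ell-1}\rho_j.$$

The negative term is the benefit of routing: activity sent to false subunits is not amplified by $U_j$. Inserting (12) and using $\alpha\le1/2$, we obtain

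$$E_{j+1}-g\le(1+\alpha)(E_j-g)+\alpha g_j+7\delta g+(C_{\ell-1}+6)\rho_j. \tag{13}$$

Iterate (13) from $E_1-g\le\delta g$. Since $(1+\alpha)^D\le3$ and $3(C_{\ell-1}+6)=C_\ell$,

$$e'(U)\le(1+3r_\ell\alpha+24D\delta)\,g+C_\ell\,\rho(U).$$

Together with (10), $\delta\le1/4$, and $D\ge2$, this proves (9).

Apply (9) to the top unit $U$. Its entry defect is at most the residual of the two extra groups of rows, so $e'(U)\le3^{h+2}\rho$. Put $o=o(U)$. For each component $\kappa$, the number $o-(p_{T+1})_\kappa\operatorname{out}(U)_\kappa$ is nonnegative. These $n$ numbers sum to

$$n\,[\,o-t(U)+e'(U)\,]\le n(3^{h+2}+1)\rho.$$

The first of them equals $|\operatorname{out}(U)_1-\sigma o|$. Since $|o-1|\le\rho$, we conclude that $|\operatorname{out}(U)_1-\sigma|\le M\rho$.

Finally, let $y$ be feasible in (*P*), and let $x_i$ attain (7). By the triangle inequality, the penalties sum to at least $M\rho$. Thus $\sum_i v_i(y_i)\le\sigma$. Equality holds for $y_i=A_ix_i-b_i$ with $x$ the planted solution, and this allocation lies in the box. ∎

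## 5. WHAT THE CENTER CAN LEARN

IT REMAINS to show that $\sigma$ stays hidden for $T-1$ rounds. We compare the true experiment with one in which each column is planted only at the last moment. A subsystem has by then said too little about its table for the difference to matter.

**THEOREM 5.** *Under the distribution of Section 3.3, a deterministic procedure with $T-1$ rounds of $\beta$-bit replies guesses $\sigma$ with probability at most $0.56$.*

*Proof.* Let $\pi$ be the record of all replies. Let $\Omega$ consist of the planted columns and their positions; it determines $i_1,\dots,i_T$. Let $\mu$ denote the uniform distribution on the tables of whichever subsystem is under discussion.

Let $S_i^s$ be the set of tables with which subsystem $i$ would give its recorded replies in rounds $1,\dots,s$, given the earlier replies in $\pi$. The record is $\pi$ exactly when every table lies in its set $S_i^{T-1}$. This is the rectangle property of protocols [11]. Abbreviate $S_\tau=S_{i_\tau}^{\tau-1}$, and let $F_\tau$ be the set of tables having the $\tau$th planted column in position $J_\tau$.

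**DELAYED PLANTING**

*Step 1.* Draw $\Omega$ and the uniformly random tables as before, but overwrite nothing. Put $\tau=1$.

*Step 2.* Replace the table of $i_\tau$ by a uniformly random member of $S_\tau\cap F_\tau$. If this set is empty, keep the old table.

*Step 3.* If $\tau=T$, stop. Otherwise execute round $\tau$, increase $\tau$ by 1, and return to Step 2.

Write $\Pr$ for the true experiment, and $\Pr'$ and $E'$ for the delayed one. Given $\Omega$, the probability of $\pi$ in either experiment is a product of one factor per subsystem. The factors agree except for the subsystems $i_\tau$. If $S_\tau\cap F_\tau$ is nonempty, the true and delayed factors for $i_\tau$ are respectively

$$\mu(S_{i_\tau}^{T-1}\mid F_\tau)\qquad\text{and}\qquad \mu(S_\tau)\,\mu(S_{i_\tau}^{T-1}\mid S_\tau\cap F_\tau).$$

Because $S_{i_\tau}^{T-1}\subseteq S_\tau$, the first equals the second multiplied by

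$$L_\tau=\mu(F_\tau\mid S_\tau)/\mu(F_\tau).$$

If the intersection is empty, then $L_\tau=0$. In all cases,

$$\Pr(\pi,\Omega)\ \ge\ \Pr{}'(\pi,\Omega)\prod_\tau L_\tau\ \ge\ \Pr{}'(\pi,\Omega)\Big[1-\sum_\tau(1-L_\tau)_+\Big]. \tag{14}$$

In the delayed experiment, $p_{T+1}$ is first used after the last round, so the guess is wrong with probability $1/2$. By (14), it suffices to prove that $\sum_\tau E'(1-L_\tau)_+\le0.06$.

Clearly $L_1=1$. Let $\tau\ge2$. The index $i_\tau$ depends only on the first $\tau-1$ planted itineraries. Given this index, $S_\tau$ depends only on the original table of $i_\tau$ and on the replies in rounds $1,\dots,\tau-2$. Those replies are affected only by the first $\tau-2$ planted columns, which involve only $p_1,\dots,p_{\tau-1}$. Hence the $\tau$th planted column and $J_\tau$ are uniformly distributed and independent of the pair $(i_\tau,S_\tau)$.

Condition on this pair. For $J\in[Q]$, compare the distribution of column $J$ under $\mu(\cdot\mid S_\tau)$ with the uniform distribution. Let $\Delta_J$ be the total variation distance between them and $H_J$ the relative entropy. The conditional expectation of $(1-L_\tau)_+$ is then $Q^{-1}\sum_J\Delta_J$.

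The columns are independent under $\mu$, so $\sum_J H_J$ is at most the relative entropy of the whole table, which is $\ln[1/\mu(S_\tau)]$. Pinsker's inequality $\Delta_J\le\sqrt{H_J/2}$ and the concavity of the square root now give

$$E'(1-L_\tau)_+\le\Big(\frac{E'\ln[1/\mu(S_\tau)]}{2Q}\Big)^{1/2}. \tag{15}$$

To bound the numerator, fix $\Omega$, the original tables of all subsystems other than $i_\tau$, and the random numbers used in Step 2. The original table of $i_\tau$ is still uniform. Its first $\tau-1$ replies are a function of that table with at most $2^{(\tau-1)\beta}$ values, and $S_\tau$ is the set of tables giving the observed value. The expectation of $\ln[1/\mu(S_\tau)]$ is the entropy of this function, which is at most $T\beta\ln2$.

The sum of (15) over $\tau$ is therefore at most $(T^3\beta\ln2/2Q)^{1/2}<0.06$. ∎

### 5.1 Proofs of the Lower Bounds

*Proof of Theorem 3.* Suppose a procedure of accuracy $1/2$ uses fewer than $T$ rounds. By Theorem 4, the sign of its output equals $\sigma$ with probability at least $2/3-1/20>0.56$. The same is true for some fixed value of its random numbers, contrary to Theorem 5. So at least $T\ge D^h$ rounds are needed.

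It remains to check the sizes. Since $T\le2D^h$, we have $r\le21\log_2(D^h\beta)$. The bound on $k$ follows from (2). Also $320k^2Q\le2^{(2N+2)r}$, whence $n\le3(N+1)r\delta^{-2}$ and

$$m=4nD\le3000\,(N+1)D^5(5r)^{2\gamma+1}.$$

This is the stated bound for a suitable $C$. ∎

In the next two proofs, put $L=\ln k$. The number of subsystems is brought up to exactly $k$ by adding idle ones that enter no rows.

*Proof of Theorem 1.* Take $\beta=\lfloor k^K\rfloor$, no enlarged levels, and

$$h=\big\lceil\sqrt{L/\ln L}\,\big\rceil,\qquad D=\big\lfloor(k/2)^{1/2h}\big\rfloor.$$

Then $2D^{2h}\le k$. Since $h/D\to0$, we have $D^h\ge\sqrt k/2$ for large $k$. Moreover $\ln\Lambda=(1+o(1))\ln L$, so

$$\ln m\le5\ln D+(2h+1)\ln\Lambda\le(4.5+o(1))\sqrt{L\ln L}.$$

The bound on $V$ follows. Each subsystem has $Q=O(k^{K+3/2})$ columns, besides $O(m)$ slack variables. ∎

*Proof of Theorem 2.* Take $\beta=\lfloor m^K\rfloor$. For a small constant $c_1>0$ depending on $K$, put

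$$D=\lfloor m^{1/10}\rfloor,\qquad G=\Big\lfloor\frac{\ln m}{20\ln L}\Big\rfloor,\qquad N=\Big\lfloor c_1\sqrt{\frac{L}{G\ln m}}\Big\rfloor,\qquad h=NG.$$

Enlarge every $G$th level, so that $\gamma=G-1$, and put $c=c_1/300$. The two assumed bounds on $m$ give $G\ge1$ and $N\ge1$.

We have $\Lambda=O(NG\ln m)$, so both $N\Lambda$ and $h\ln D$ are $O(N^2G\ln m)=O(c_1^2L)$. For small $c_1$ there are therefore at most $k$ subsystems, and $\Lambda\le L$. The width is at most $m^{1/2}L^{2G}\le m$. Since $h\le\sqrt L$, we have $V\le k$ for large $k$. Finally,

$$h\ln D\ge\frac{NG\ln m}{20}\ge\frac{c_1}{40}\sqrt{LG\ln m}\ge c\,\ln m\,\sqrt{L/\ln L}.\qquad∎$$

## 6. TWO UPPER BOUNDS

THE METHODS of this section are classical. We include them to verify that they fit the model of Section 2. Assume $k\ge2$ and $\epsilon\le V$.

### 6.1 Barrier Coordination

The first method is primal and resource-directive: every trial allocation is feasible in (*P*). It makes no use of a hierarchy.

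**THEOREM 6.** *If $d_i\le d$ for all $i$, accuracy $\epsilon$ is attainable deterministically in $O(\sqrt{kd}\,\log(kdV/\epsilon))$ rounds, with replies of $O(d^2\log(kd))$ bits.*

*Proof.* Put

$$K_i=\{(y_i,\zeta_i):y_i\in[-1,1]^{d_i},\ -2\le\zeta_i\le v_i(y_i)/V\}.$$

Problem (*P*) amounts to maximizing $V\sum_i\zeta_i$ over the product of these bodies, subject to the rows. Each $K_i$ has a self-concordant barrier with parameter $O(d)$ [16, Sec. 2.5]. Their sum has parameter $\nu=O(kd)$.

The point $x^0$ with blocks $(0,-3/2)$ is interior and satisfies the rows. Also $x^0-(x-x^0)/5$ is feasible whenever $x$ is. From such a point, the two-phase path-following method reaches accuracy $\epsilon$ in $O(\sqrt\nu\log(\nu V/\epsilon))$ Newton steps [18, Sec. 2.4]. Each step takes one round, in which the subsystems report the gradients and Hessians of their barriers at the current point.

Rounding does no harm. With suitable constants, the analysis requires only that each step reduce the Newton decrement from $1/5$ to $1/10$, whereas an exact step reduces it to $1/16$. It thus suffices to have the Hessians to a small constant relative error, and each gradient to a small multiple of $k^{-1/2}$ in its local norm.

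Successive Hessians differ by a bounded factor, and the first is within a factor polynomial in $d$ of the identity. Let each subsystem report in coordinates that make its previously reported Hessian the identity. Then $O(\log(kd))$ bits per entry suffice. ∎

In Theorem 1 we have $d\le hm=k^{o(1)}$. For hierarchies with the parameters stated there, accuracy $1/2$, and replies of $k^K$ bits, the worst-case number of rounds is therefore $k^{1/2+o(1)}$.

### 6.2 Nested Cutting Planes

The second method uses the hierarchy, at a cost exponential in its height.

**THEOREM 7.** *On a hierarchy of $h$ levels and width $m$, accuracy $\epsilon$ is attainable deterministically in $[O(m\log(hkmV/\epsilon))]^h$ rounds, with replies of $O(hm\log(hkmV/\epsilon))$ bits.*

*Proof.* Every right-hand side with entries in $[-1,1]$ is feasible in (*P*), and changes the optimal value by at most $2kV$. Hence there are optimal multipliers in the box $|\lambda_j|\le2kV$. The optimal value is the minimum over this box of $\sum_i\psi_i(\lambda)$, where

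$$\psi_i(\lambda)=\max_{y_i}\,[v_i(y_i)+\lambda^ty_i]. \tag{16}$$

For a coordinator $U$, define $\psi_U$ as the sum of the functions of its children, minimized over the multipliers of $U$. It is a convex function of the multipliers above $U$.

An *$\eta$-support* at a point is an affine minorant on the box that is within $\eta$ of the function at that point. A subsystem supplies one in a single round, by solving (16) and rounding, with slopes at most 1 in absolute value.

To obtain a support for $\psi_U$, run the center-of-gravity method on the multipliers of $U$. At the $j$th trial point, consult all children simultaneously and add their supports. The sum $l_j$ has some error $\eta'$ and slopes at most $k$. Discard the points at which $l_j$ exceeds its value at the trial point. Each cut removes at least a fraction $1/e$ of the volume [10]. If $l_j$ is constant in these multipliers, it already gives the required support.

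Let $\lambda^*$ minimize $\max_j l_j$ over the box. Shrink the box toward $\lambda^*$ by the factor $\theta=\eta/(4k^2mV)$. After $O(m\log(1/\theta))$ cuts, some point $\lambda'$ of the shrunken box has been discarded, say at step $j$. Then

$$l_j(\lambda^*)\ge l_j(\lambda')-\eta\ge\psi_U-\eta'-\eta.$$

By the minimax theorem, some convex combination of the $l_j$ has the same minimum over the box as $\max_j l_j$. Minimizing this combination over the multipliers of $U$ gives an $(\eta'+\eta)$-support for $\psi_U$.

The errors add to at most $(h+1)k\eta$ at the top, so we take $\eta=\epsilon/[(h+1)k]$. The numbers of cuts multiply over the levels. ∎

Fix $h$, and let $V/\epsilon$ and $\beta$ be polynomial in $k$, with replies long enough for Theorem 7. Apart from logarithms, that theorem shows that $\sqrt k$ rounds cannot be necessary below width $k^{1/2h}$. Theorem 3 shows that they are necessary at width $k^{5/2h}$. The critical width for $h$ levels is thus $k^{\Theta(1/h)}$.

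## 7. DISCUSSION

WE CONCLUDE with three other forms of Theorem 1 and some open questions. The restriction on replies applies to all three forms.

### 7.1 Related Structures

*Staircase programs.* Order the subsystems so that those below any coordinator are consecutive, and put $s_i=y_1+\dots+y_i$. Only rows belonging to common ancestors of $i$ and $i+1$ can be nonzero in $s_i$. Thus (*P*) is a $k$-period problem with payoffs $v_i(s_i-s_{i-1})$ and at most $hm=k^{o(1)}$ state variables. If each period holds its own data, $\sqrt k/2$ rounds are needed.

*Multistage stochastic programs.* Minimizing $\sum_i\psi_i(\lambda)$ in (16) is a multistage program whose scenario tree is the hierarchy. It has $k$ scenarios, $h$ decision stages, and at most $m$ variables per node. Its optimal value equals that of (*P*). If each scenario holds its own cost function, $\sqrt k/2$ rounds are needed here also.

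*Linear programs of small treewidth.* In Section 3.2, each column meets only the rows of its ancestors and one row of its own subsystem. The graph of the rows therefore has treewidth at most $hm=k^{o(1)}$, and the rank is at most $k^{1+o(1)}$. Consider an interior-point method that needs, at each iteration, only a few rounds of $k^K$-bit summaries from the blocks, such as their contributions to the normal equations. By Theorems 4 and 5 it must take $\Omega(\sqrt k)$ iterations, whatever barrier or weights it uses. For methods of this kind, the square root of the rank in the bound of Lee and Sidford [14] cannot be replaced by a polynomial in the treewidth and in the logarithm of the problem size.

### 7.2 Research Opportunities

Our bounds concern rounds of communication. The tables are longer than everything a subsystem can send during the procedure, and nothing is proved about parallel algorithms that are free to move all the data.

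The main open question is the behavior below the width of Theorem 1. At polylogarithmic width, Theorem 2 gives $\exp(\Omega(\sqrt{\ln k\,\ln\ln k}))$ rounds, whereas Theorem 6 gives about $\sqrt k$. Our construction does not close this gap. A decoy can guess several positions of an itinerary, and each ordinary level pays for this with a logarithmic factor in the width. It would be valuable to know whether a procedure can exploit the same effect and solve very narrow systems in $k^{o(1)}$ rounds with short replies.

The constant in the exponent of the critical width $k^{\Theta(1/h)}$ is also undetermined. Finally, the hard systems rely on routing decisions whose effects appear many stages later. Conditions that exclude such effects might identify hierarchies for which decomposition is as fast as their small interfaces suggest.
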